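# Limit order microstructure noise with Gamma differences: The identified set of the tail parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tail parameter of one-sided microstructure noise has recently been estimated by fitting a Gamma difference distribution to high-frequency returns. We ask which tail parameters remain possible when this fit, with shape $\alpha$, is exact. The answer is $\alpha$ itself and every value from $\max(\alpha,1-\alpha)$ upwards, so that a gap opens for $\alpha<1/2$. We construct noise distributions attaining all these values. We exclude all other values, without any condition on the noise if $\alpha\notin[1/4,1/2)$ and under a mild shape condition otherwise. In particular, every Gamma difference distribution with $\alpha<1$ is also generated by standard one-sided noise with tail parameter one.

*Keywords:* Gamma difference distribution, One-sided noise, Partial identification, Phase retrieval

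## 1. Introduction

Bibinger et al. (2016) describe the ask quotes of a limit order book by

$$Y_i=X_{t_i^n}+\epsilon_i,\quad i=0,\dots,n,\qquad \epsilon_i\overset{iid}{\sim}F,\quad \epsilon_i\ge0, \tag{1}$$

with a semimartingale log-price $(X_t)$ on $[0,1]$ and independent *limit order microstructure noise (LOMN)*. The noise has *tail parameter* $\gamma>0$ if, for some $\eta>0$,

$$F(x)=\eta x^{\gamma}(1+o(1)),\quad\text{as }x\downarrow0. \tag{2}$$

The minimum of $m$ errors is then of order $m^{-1/\gamma}$, so $\gamma$ governs the accuracy of methods based on local minima. The theory of Bibinger et al. (2016), Bibinger (2024) and Bibinger et al. (2026b) concerns the standard case $\gamma=1$.

Bibinger et al. (2026a) let $\gamma$ depend on the asset. They specify $F=\Gamma(\alpha,\beta)$, for which $\gamma=\alpha$, and estimate $\alpha$ from two absolute moments of the returns $Y_i-Y_{i-1}$. They check the specification by QQ-plots of the returns against the Gamma difference distribution, and most of their estimates for NASDAQ stocks lie below one. They also caution that, without a parametric model, differencing obscures the tail. We ask how much it obscures: *if the noise differences follow the Gamma difference distribution exactly, which tail parameters can the noise have?*

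It is classical that the law of a difference need not determine $F$. Akutowicz (1956) describes the functions on a half-line whose Fourier transform has a given modulus. Reflecting a convolution factor is a standard source of examples, see Rosenblatt (1984) and, recently, Novikov and Xu (2026). For probability measures, see Gushchin and Küchler (2005). The closest result we know is the example of Rossberg (1972), a non-exponential law on $[0,\infty)$ with Laplace differences. Its tail parameter, however, is still one. To our knowledge, the attainable tail parameters have not been studied. The difficulty is that $F$ must be a positive measure, which is hard to read off its Fourier transform.

This paper shows that the answer is

$$\mathcal S_\alpha=\{\alpha\}\cup\big[\max(\alpha,1-\alpha),\infty\big). \tag{3}$$

For instance, if the differences have shape $0.2$, the tail parameter is either $0.2$ or at least $0.8$, and all these values occur. For $1/4\le\alpha<1/2$, our proof that no further values occur requires a shape condition.

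## 2. Model with Gamma Differences

We identify a cdf with its law and write $\hat\mu(\xi)=\int e^{i\xi x}\mu(dx)$ and $\langle\xi\rangle=1+|\xi|$. The density $f_\alpha$ of $\Gamma(\alpha,1)$ satisfies

$$\hat f_\alpha(\xi)=(1-i\xi)^{-\alpha}=e^{i\pi\alpha/2}\xi^{-\alpha}\big(1+O(\xi^{-1})\big),\quad \xi\ge1. \tag{4}$$

The difference $Z=\epsilon_1-\epsilon_0$ has the same law as under $\Gamma(\alpha,\beta)$ noise if and only if $F$ belongs to

$$\mathcal F_{\alpha,\beta}=\big\{F\text{ a law on }[0,\infty):\ |\hat F(\xi)|^2=(1+\xi^2/\beta^2)^{-\alpha}\text{ for all }\xi\in\mathbb R\big\}.$$

The *identified set* $\mathcal T_\alpha$ consists of all $\gamma$ such that (2) holds for some $F\in\mathcal F_{\alpha,\beta}$. By scaling, it does not depend on $\beta$.

The shape condition is the following.

**(M)** *$F$ has a density $p+r$, where $r\in L^2(\mathbb R)$ and $p$ is integrable and piecewise monotone with finitely many pieces.*

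It admits all square integrable densities, and finitely many monotone poles in addition.

One restriction on $\mathcal T_\alpha$ follows from the familiar extremal property of outer, or minimum phase, functions. By the Phragmén–Lindelöf principle, an analytic function of polynomial growth on the upper half-plane, continuous up to the real axis, is bounded by its supremum on that axis. For $F\in\mathcal F_{\alpha,1}$, we apply this to $(1-i\xi)^\alpha\hat F(\xi)$ and obtain

$$F(x)\le e\,\mathbb E\big[e^{-\epsilon_1/x}\big]\le e\,(1+1/x)^{-\alpha}\le e\,x^\alpha. \tag{5}$$

Hence $\mathcal T_\alpha\subseteq[\alpha,\infty)$.

## 3. Identification of the Tail Parameter

We construct laws with $\gamma\ge1$ in Lemma 1 and laws with $\gamma<1$ in the key Lemma 3. Lemma 4 yields the gap, and Theorem 1 collects the results. Positive constants $c,C$ may change from line to line. We write $D=\{\xi\in\mathbb C:-1/2\le\operatorname{Im}\xi\le0\}$.

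**Lemma 1.** *Let $0<\alpha\le1\le\gamma$, $\ell>0$ and $u(x)=f_\alpha(x)(1-x/\ell)^{\gamma-1}\mathbf 1_{(0,\ell)}(x)$. There is a measure $\nu$ on $(0,\infty)$ of mass less than one with*

$$f_\alpha=u+\nu*f_\alpha. \tag{6}$$

*The function $g=u(\ell-\cdot)*\sum_{j\ge0}\nu^{*j}$ is the density of a law in $\mathcal F_{\alpha,1}$ that has tail parameter $\gamma$ and satisfies (M). If $\gamma=1$, then $g(x)=f_\alpha(\ell-x)$ on $(0,\ell)$.*

*Proof.* Let $(L_t)$ be the subordinator with $\mathbb E[e^{-sL_t}]=e^{-ts^\alpha}$, so that $L_t=t$ if $\alpha=1$. Comparing Laplace transforms gives

$$\int_0^\infty\mathbb P(L_t\in dx)\,dt=e^xf_\alpha(x)\,dx.$$

Let $R\in(0,\ell]$ be independent of $(L_t)$ with $\mathbb P(R>x)=(1-x/\ell)^{\gamma-1}$ for $0\le x<\ell$. Split the integral at $T=\inf\{t:L_t>R\}$. The part before $T$ is $e^xu(x)\,dx$. By the strong Markov property, the part after $T$ is the whole measure convolved with the law of $L_T$. Multiplying by $e^{-x}$ gives (6) with $\nu(dx)=e^{-x}\mathbb P(L_T\in dx)$. This measure has mass $1-\int u<1$.

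By (6), $\hat u=(1-\hat\nu)\hat f_\alpha$. Therefore $\hat g=e^{i\ell\xi}\,\overline{\hat u}/(1-\hat\nu)$ has modulus $|\hat f_\alpha|$. Since $g\ge0$, it is a probability density. As $\sum_j\nu^{*j}([0,x])\to1$ for $x\downarrow0$,

$$\int_0^xg(y)\,dy\sim\int_0^xu(\ell-y)\,dy\sim\frac{f_\alpha(\ell)}{\gamma\ell^{\gamma-1}}\,x^\gamma .$$

If $\gamma=1$, then $R=\ell$ and $\nu$ is carried by $[\ell,\infty)$, which gives the formula for $g$ on $(0,\ell)$.

Finally, $e^{yx}(f_\alpha-u)(x)$ has bounded integral and total variation, uniformly in $0\le y\le1/2$. Thus

$$|\hat\nu(\xi)|=|\hat f_\alpha(\xi)-\hat u(\xi)|\big/|\hat f_\alpha(\xi)|\le C\langle\xi\rangle^{\alpha-1},\quad\xi\in D. \tag{7}$$

So $g-u(\ell-\cdot)$ has the square integrable transform $\hat\nu\hat g=O(\langle\xi\rangle^{-1})$. Since $u$ decreases on $(0,\ell)$, (M) holds. ∎

Lemma 1 writes a Gamma variable as an independent sum $U+V$ with $0\le U\le\ell$, and replaces $U$ by $\ell-U$. For $\alpha<1$, this moves the pole of the density from the boundary to $\ell$.

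To obtain $\gamma<1$, we give $u$ a second pole at $\ell$. This creates further poles at $2\ell,3\ell,\dots$, some of which can be negative. We cover them by adding bounded oscillating functions to $u$ whose convolution products have positive poles at the same places. These functions are of the type studied by Wainger (1965), and the next lemma records the standard facts we need.

Fix $\rho\in(0,1)$ and a smooth function $\omega$ that vanishes on $[0,1/2]$ and equals one on $[1,\infty)$. For $b>0$ and $\theta,\lambda\in\mathbb R$, let $K=K_{b,\theta,\lambda}$ be the real tempered distribution with

$$\hat K(\xi)=\omega(\xi)\,e^{i\pi\theta/2}\,\xi^{-b}\,e^{i\lambda\xi^\rho},\qquad \hat K(-\xi)=\overline{\hat K(\xi)},\qquad\xi\ge0 .$$

Put $E_b(x)=\pi^{-1}\Gamma(1-b)|x|^{b-1}$ for $b<1$, and $E_1(x)=\pi^{-1}\log_+(1/|x|)$.

**Lemma 2.** *Outside any neighbourhood of zero, $K$ coincides with a Schwartz function. It is a bounded function if $b>1$, or if $\lambda\ne0$ and $b>1-\rho/2$. If $\lambda=0$ and $b\le1$, it is a function with*

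$$K(x)=\sin\big(\tfrac\pi2(b\pm\theta)\big)E_b(x)+O(1),\quad\pm x>0. \tag{8}$$

*Proof.* The first claim follows from $\hat K^{(N)}(\xi)=O(\langle\xi\rangle^{-b-N(1-\rho)})$ for all $N$. If $b>1$, then $\hat K$ is integrable.

Let $\lambda\ne0$. On $[2^j,2^{j+1}]$, the second derivative of the phase $\lambda\xi^\rho-x\xi$ has modulus at least $c2^{j(\rho-2)}$. Van der Corput's lemma states that $|\int_Ie^{i\Phi}|\le8(\inf_I|\Phi''|)^{-1/2}$ for every interval $I$ and smooth real $\Phi$ (Stein, 1993, Chapter VIII). After an integration by parts, it bounds the contribution of $[2^j,2^{j+1}]$ to the inversion integral by $C2^{j(1-\rho/2-b)}$, uniformly in $x$. These bounds are summable.

For $b<1$, (8) follows from $\int_0^\infty\xi^{-b}e^{-i\xi x}d\xi=\Gamma(1-b)|x|^{b-1}e^{\mp i\pi(1-b)/2}$. For $b=1$, it follows from $\int_1^\infty\xi^{-1}e^{-i\xi x}d\xi=\log_+(1/|x|)+O(1)$. ∎

**Lemma 3.** *If $0<\alpha<\gamma<1$ and $\alpha+\gamma\ge1$, then $\mathcal F_{\alpha,1/4}$ contains a law that has tail parameter $\gamma$ and satisfies (M).*

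*Proof.* Write $f=f_\alpha$, and $\tilde v=v(1-\cdot)$ for any function $v$. Let $u=f\mathbf 1_{(0,1)}$, $\nu$ and $g$ be the objects of Lemma 1 for $\ell=1$ and tail parameter one. Set

$$\delta=\gamma-\alpha,\qquad\kappa=3\delta/5,\qquad M=\lceil1/\kappa\rceil .$$

Since $\alpha+\kappa>(\alpha+\gamma)/2\ge1/2$, we can fix $\rho\in(0,1)$ with

$$\alpha+\kappa>1-\rho/2. \tag{9}$$

Fix real numbers $\lambda_1,\dots,\lambda_{M-1}$ that are linearly independent over $\mathbb Q$. The construction depends on a small parameter $\tau\in(0,1]$, and no constant below depends on $\tau$.

*1. The perturbation.* For $\xi\ge1$ and $1\le j<M$, define

$$\begin{aligned}
A&=e^{-i\pi(\alpha+\gamma)/2}(\tau/\xi)^{\delta}e^{i\xi},\\
B&=-e^{i\pi\kappa/2}(\tau/\xi)^\kappa,\\
P_j&=(\tau/\xi)^\kappa\exp\big(i\tfrac{j}{j+1}\xi+i\lambda_j\xi^\rho\big),\\
Q_j&=(-1)^{j+1}e^{i\pi\alpha/2}(\tau/\xi)^\kappa\exp\big(i\tfrac j{j+1}\xi-ij\lambda_j\xi^\rho\big).
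\end{aligned}$$

There is a real integrable function $w$, supported in $[0,1]$, such that

$$k:=\hat w/\hat f=A+B+\sum_{j=1}^{M-1}(P_j+Q_j)+O(\tau^\kappa\xi^{-1-\kappa}),\quad\xi\ge1. \tag{10}$$

To construct it, let $\chi$ be smooth, supported in $[-1/2,1/2]$ and equal to one near zero. By (4), the summands $\tau^\delta(\chi f_\gamma)(1-\cdot)$ and $-\tau^\kappa\chi f_{\alpha+\kappa}$ produce $A$ and $B$. For $P_j$ and $Q_j$, take $\tau^\kappa K_{\alpha+\kappa,\theta,\lambda}(\cdot-j/(j+1))$ with the matching $\theta$ and $\lambda$. Multiply it by a smooth cutoff that is supported in $(0,1)$ and equals one near $j/(j+1)$. By Lemma 2 and (9), the result is bounded, and the cutoff changes the transform only by $\tau^\kappa$ times a Schwartz function.

*2. A signed solution.* On the real axis we have

$$|\hat w|+|\hat{\tilde w}|\le C\tau^\kappa\langle\xi\rangle^{-\alpha-\kappa},\qquad|\hat{\tilde u}|\le C\langle\xi\rangle^{-\alpha}. \tag{11}$$

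These bounds extend to $D$, because multiplying a function supported in $[0,1]$ by $e^{yx}$ convolves its transform with a Schwartz function, uniformly in $0\le y\le 1/2$. Hence $|k|\le C\tau^\kappa\langle\xi\rangle^{-\kappa}$ on $D$. By the Phragmén–Lindelöf principle, $|k|\le C\tau^\kappa$ on the half-plane $\operatorname{Im}\xi\ge-1/2$. On the same half-plane, (6) gives $|\hat\nu|\le\int e^{x/2}\nu(dx)<1$. For small $\tau$, the function

$$\hat g_\tau:=\frac{\hat{\tilde u}+\hat{\tilde w}}{\hat u+\hat w}\,\hat f=\frac{\hat{\tilde u}+\hat{\tilde w}}{1-\hat\nu+k}$$

is therefore bounded and analytic there. By the Paley–Wiener theorem, it is the transform of a real tempered distribution $g_\tau$ supported in $[0,\infty)$. Reflection preserves the modulus of the transform, so

$$|\hat g_\tau|=|\hat f|\ \text{ on }\mathbb R,\qquad\hat g_\tau(0)=1. \tag{12}$$

From $\hat g=\hat{\tilde u}/(1-\hat\nu)$, (7), (11) and $M\kappa\ge1$, we get on $D$ that

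$$\hat g_\tau-\hat g=\frac{\hat{\tilde w}-\hat gk}{1-\hat\nu+k}=\big(\hat{\tilde w}-\hat{\tilde u}k\big)\sum_{m=0}^{M-1}(-k)^m+O\big(\tau^\kappa\langle\xi\rangle^{-1-\kappa}\big). \tag{13}$$

Write $k=(1-i\xi)\hat f_{1-\alpha}\hat w$. The transform of $(1-\chi)f_{1-\alpha}$ decreases rapidly on $D$, so (13) remains true if $f_{1-\alpha}$ is replaced by $\chi f_{1-\alpha}$ in the main term. That term then becomes the transform of a distribution supported in $[0,3M]$. The remainder is analytic and integrable on horizontal lines in $D$. Shifting its inversion integral to $\operatorname{Im}\xi=-1/2$ yields

$$|g_\tau(x)-g(x)|\le C\tau^\kappa e^{-x/2},\quad x>3M. \tag{14}$$

*3. The signs of the poles.* For real $\xi\ge1$, we have $\hat{\tilde w}=e^{i\xi}\,\overline{\hat fk}$ and $\hat{\tilde u}=e^{i\xi}\,\overline{\hat f}+O(\xi^{-1})$. So (13) becomes

$$\hat g_\tau-\hat g=e^{i\xi-i\pi\alpha/2}\,\xi^{-\alpha}\,(\bar k-k)\sum_{m=0}^{M-1}(-k)^m+O(\tau^\kappa\xi^{-1-\kappa}).$$

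Insert (10) and expand $(\bar k-k)\sum_m(-k)^m$. This gives finitely many signed products of at most $M$ factors from $A,B,P_j,Q_j$, *at most one of which is conjugated*. Each product has the form

$$e^{i\pi\vartheta/2}(\tau/\xi)^a\,e^{id\xi+i\lambda\xi^\rho}.$$

We call $a\ge\kappa$ its order and $d$ its delay. The remainder and the frequencies $|\xi|\le1$ have $L^1$ norm $O(\tau^\kappa)$. Thus $g_\tau$ is a function, and uniformly in $x$,

$$g_\tau(x)-g(x)=\sum_{\text{products}}\tau^aK_{\alpha+a,\,\vartheta-\alpha,\,\lambda}(x-1-d)+O(\tau^\kappa). \tag{15}$$

By Lemma 2 and (9), products with $\lambda\ne0$ or $\alpha+a>1$ contribute $O(\tau^\kappa)$.

Consider a product with $\lambda=0$. Let $p_0,p_j,q_j$ be its numbers of factors $A,P_j,Q_j$, where a conjugated factor counts as $-1$. Rational independence gives $p_j=jq_j$ for all $j\ge1$. These two numbers cannot both be negative, so $q_j\ge0$. Hence

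$$d=p_0+\sum_jjq_j\in\{-1,0,\dots,M\},$$

and all poles in (15) lie at the integers $1+d$.

If $a<a'\le1-\alpha$, then $\tau^{a'}E_{\alpha+a'}\le C\tau^{a'-a}\,\tau^aE_{\alpha+a}$ on $[-1,1]$. For small $\tau$, a term with a positive coefficient in (8) therefore dominates all terms of higher order on the same side of the same pole. We go through the possible delays.

- *$d=-1$.* Every such product contains $\bar A$. The lowest order belongs to $\bar A$ alone, for which $b=\theta=\gamma$. To the right of $0$, its coefficient in (8) is $\sin(\pi\gamma)>0$.

- *$d=0$.* The products of lowest order sum to $\bar B-B=2i\sin(\pi\kappa/2)(\tau/\xi)^\kappa$, for which $b=\alpha+\kappa$ and $\theta=1-\alpha$. To the right of $1$, the resulting coefficient is $\sin(\pi\kappa)>0$. To the left of $1$, we only use that all terms together are $O(\tau^\kappa(1-x)^{\alpha+\kappa-1})$.

- *$d=1$, the product $-A$.* Here $b=\gamma$ and $\theta=2-2\alpha-\gamma$. The coefficients to the right and to the left of $2$ are $\sin(\pi\alpha)$ and $\sin(\pi(\alpha+\gamma-1))$. Both are non-negative, since $1\le\alpha+\gamma<2$.

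- *$1\le d<M$, all other products.* Each factor has delay at most one, with equality only for $A$. So a product with at most $d$ factors is $(-A)^d$ with $d\ge2$, and its order $5d\kappa/3$ exceeds $(d+1)\kappa$. A product with more than $d$ factors has order at least $(d+1)\kappa$. Equality requires exactly $d+1$ factors, none of them $A$ or $\bar A$. In that case $\sum_jjq_j=d$ and $\sum_j(j+1)q_j\le d+1$, which forces $q_d=1$. The lowest order is thus attained exactly by the copies of
$$(-P_d)^d(-Q_d)=e^{i\pi\alpha/2}(\tau/\xi)^{(d+1)\kappa}e^{id\xi},$$
which occur because $d+1\le M$. They have $b=\alpha+(d+1)\kappa$ and $\theta=0$. If $b\le1$, their coefficient is $\sin(\pi b/2)>0$ on both sides. If $b>1$, all terms in this case are bounded.

- *$d=M$.* The only product is $(-A)^M$, and it has $b>1$.

Recall that $g\ge0$ and that $g(x)=f(1-x)\ge c(1-x)^{\alpha-1}$ on $(0,1)$. Together with (14), we conclude for small $\tau$ that $g_\tau$ is integrable and

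$$g_\tau\ge g/2\ \text{ on }(0,1),\qquad g_\tau(x)\ge-C\tau^\kappa e^{-x/2}\ \text{ for }x>1. \tag{16}$$

Moreover, the case $d=-1$ shows that $g_\tau(x)\sim\tau^\delta x^{\gamma-1}/\Gamma(\gamma)$ as $x\downarrow0$.

*4. Removing the negative part.* For $x>0$, let

$$h(x)=\frac{\sin(\pi\alpha)}\pi\int_{1/4}^1\Big(\frac{1-y}{y-1/4}\Big)^\alpha e^{-xy}\,dy ,$$

and let $h=0$ otherwise. Cauchy's formula around the slit $[-1,-1/4]$ gives

$$1+\int_0^\infty e^{-sx}h(x)\,dx=\Big(\frac{s+1}{s+1/4}\Big)^\alpha,\quad \operatorname{Re}s\ge 0.$$

By (12), the function $g^*=4^{-\alpha}(g_\tau+h*g_\tau)$ thus has integral one and $|\widehat{g^*}(\xi)|^2=(1+16\xi^2)^{-\alpha}$. By (16), it is positive on $(0,1)$.

On $(0,\infty)$, the function $h$ decreases and lies between two positive multiples of $(1+x)^{\alpha-1}e^{-x/4}$. Hence $h(x-y)\le C(1+y)e^{y/4}h(x)$ for $0<y<x$. For $x>1$, (16) now yields

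$$4^\alpha g^*(x)\ge\frac{h(x)}2\int_0^1g(y)\,dy-C\tau^\kappa\Big(e^{-x/2}+\int_1^xe^{-y/2}h(x-y)\,dy\Big)\ge(c-C\tau^\kappa)\,h(x).$$

For small $\tau$, the function $g^*$ is therefore the density of a law in $\mathcal F_{\alpha,1/4}$. Since $h*g_\tau$ is bounded, its tail parameter is $\gamma$.

By (14), (15) and the proof of Lemma 1, $g^*$ differs by an $L^2$ function from linear combinations of translates of the $E_b$ on one-sided neighbourhoods of finitely many integers. Each such combination is monotone close to its pole, so (M) holds. ∎

We turn to the converse. For $\alpha<1/2$, the density of $Z$ has a pole at zero and nowhere else. The next lemma shows that this pole must come from a single point of the noise distribution. Its first step is a weighted form of the usual counting bound for Sidon sets.

**Lemma 4.** *Let $\alpha<1/2$ and $F\in\mathcal F_{\alpha,1}$. Suppose that one of the following holds:*

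*(a) $\alpha<1/4$;*

*(b) $F$ has a tail parameter $\gamma<1-2\alpha$;*

*(c) $F$ satisfies (M).*

*Then there is a point $x_0\ge0$ with*

$$\limsup_{s\downarrow0}s^{-\alpha}F([x_0-s,x_0+s])>0. \tag{17}$$

*Proof.* We may compute the law of $Z$ under Gamma noise. Its density is at most

$$\Gamma(\alpha)^{-2}\int_0^\infty y^{\alpha-1}(y+|z|)^{\alpha-1}dy=C|z|^{2\alpha-1},$$

and $\mathbb P(|Z|\le s)\ge(\int_0^sf_\alpha)^2\ge cs^{2\alpha}$ for $s\le1$. Since $F(I)F(J)\le\mathbb P(Z\in I-J)$, intervals $I,J$ of length at most $s$ satisfy, for every $s>0$,

$$F(I)\le Cs^\alpha,\qquad F(I)F(J)\le Cs\operatorname{dist}(I,J)^{2\alpha-1}. \tag{18}$$

For $s\le1$, let $m_i=F([is,(i+1)s))$. Then $\mathbb P(|Z|\le s)\le\sum_{|i-j|\le1}m_im_j\le3\sum_im_i^2$, so

$$\sum_im_i^2\ge cs^{2\alpha}. \tag{19}$$

(a) Let $i_0$ maximize $m_i$. For $|i-i_0|\ge N\ge2$, the second bound in (18) gives $m_i^2\le m_im_{i_0}\le Cs^{2\alpha}N^{2\alpha-1}$. With the first bound, we obtain

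$$\sum_{N\le|i-i_0|<2N}m_i^2\le Cs^\alpha N^{\alpha-1/2}(Ns)^\alpha=Cs^{2\alpha}N^{2\alpha-1/2}.$$

The exponent of $N$ is negative. Sum over $N,2N,4N,\dots$ with $N$ large and independent of $s$. Then (19) gives $2Nm_{i_0}^2\ge cs^{2\alpha}$, that is, $m_{i_0}\ge cs^\alpha$.

By (18), the heaviest cells at the scales $s$ and $s/2$ are therefore at distance at most $Cs$. Along $s=2^{-j}$, they converge to a point $x_0$ and lie within $Cs$ of it. This proves (17).

(b) For small $s$ we have $m_0\ge cs^\gamma$. So (18) gives $m_i\le Cs^{2\alpha-\gamma}N^{2\alpha-1}$ for $i\ge N\ge2$. As $F(x)\le Cx^\gamma$ for all $x>0$,

$$\sum_{N\le i<2N}m_i^2\le Cs^{2\alpha}N^{2\alpha+\gamma-1}.$$

The exponent is again negative. For a large fixed $N$, (19) yields $F(Ns)^2\ge\sum_{i<N}m_i^2\ge cs^{2\alpha}$. This is (17) with $x_0=0$.

(c) Suppose that (17) fails at every point. Let $x_1,\dots,x_J$ be the finite endpoints of the monotone pieces of $p$. If $p$ is unbounded on one side of $x_j$, then near $x_j$ on that side it has constant sign and $|p|$ increases towards $x_j$. Hence

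$$s\,|p(x_j\pm s)|\le\Big|\int_{x_j}^{x_j\pm s}p\Big|\le F([x_j-s,x_j+s])+\|r\|_2\,s^{1/2}=o(s^\alpha).$$

Away from its poles, $p$ is bounded and integrable. For each $\zeta>0$, the density of $F$ is therefore at most $\zeta\sum_j|x-x_j|^{\alpha-1}+r_\zeta(x)$ with some $r_\zeta\in L^2$. Since $\alpha<1/2$, the function $|\cdot|^{\alpha-1}*\mathbf 1_{[0,1]}$ is square integrable, and scaling gives

$$\Big(\int F([x,x+s])^2dx\Big)^{1/2}\le C\zeta s^{\alpha+1/2}+\|r_\zeta\|_2\,s .$$

As $\zeta$ is arbitrary, the integral is $o(s^{2\alpha+1})$. But it equals $\mathbb E[(s-|Z|)_+]\ge cs^{2\alpha+1}$, a contradiction. ∎

**Theorem 1.** *Let $\mathcal S_\alpha$ be given by (3).*

*(i) For every $\alpha>0$, we have $\mathcal S_\alpha\subseteq\mathcal T_\alpha\subseteq[\alpha,\infty)$.*

*(ii) If $\alpha<1/4$ or $\alpha\ge1/2$, then $\mathcal T_\alpha=\mathcal S_\alpha$.*

*(iii) If $1/4\le\alpha<1/2$, then $\mathcal S_\alpha$ is exactly the set of tail parameters of those $F\in\mathcal F_{\alpha,\beta}$ that satisfy (M). Even without (M), no $\gamma$ with $\alpha<\gamma<1-2\alpha$ occurs.*

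*Proof.* The Gamma law gives $\gamma=\alpha$. For $\alpha\le1$, Lemmas 1 and 3 provide all other points of $\mathcal S_\alpha$, and all these laws satisfy (M). For $\alpha>1$ and $\gamma\ge\alpha$, Lemma 1 gives $G\in\mathcal F_{1,1}$ with tail parameter $\gamma-\alpha+1$. Then $F(x)=\int_0^xG(x-y)f_{\alpha-1}(y)\,dy$ belongs to $\mathcal F_{\alpha,1}$ and has tail parameter $\gamma$. Together with (5), this proves (i), and (ii) for $\alpha\ge1/2$.

Now let $\alpha<1/2$, and let $F\in\mathcal F_{\alpha,1}$ have tail parameter $\gamma$ and meet one of the conditions of Lemma 4. If $x_0=0$, then (17) gives $\gamma\le\alpha$, hence $\gamma=\alpha$ by (5). If $x_0>0$, apply (18) to $[0,s]$ and $[x_0-s,x_0+s]$. Along a sequence $s\downarrow0$ we get $cs^{\gamma+\alpha}\le Cs$, hence $\gamma\ge1-\alpha$. In both cases $\gamma\in\mathcal S_\alpha$, which proves the remaining claims. ∎

The proof explains the gap. The pole of order $\alpha$ either stays at the boundary or moves into the interior. In the second case, differences between errors near the pole and errors near the boundary would give the density of $Z$ a second pole, unless $\alpha+\gamma\ge1$.

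## 4. Implications for Inference

The estimator $\hat\alpha$ of Bibinger et al. (2026a) is the solution $a$ of

$$\frac{\hat\mu_1^2}{\hat\mu_2}=\frac{2\,\Gamma(a+1/2)^2}{\pi\,\Gamma(a)\Gamma(a+1)},\qquad\hat\mu_j=\frac1n\sum_{i=1}^n|Y_i-Y_{i-1}|^j .$$

They show that the right side has a positive derivative and equals $(\mathbb E|Z|)^2/\mathbb E[Z^2]$ at $a=\alpha$. Their results within the Gamma model are unaffected by ours. Outside that model, we obtain the following.

**Corollary 1.** *Consider (1) with $\sup_i|t_i^n-t_{i-1}^n|\to0$.*

*(i) For every $F\in\mathcal F_{\alpha,\beta}$, we have $\hat\alpha=\min\mathcal T_\alpha+O_{\mathbb P}(n^{-1/2})$.*

*(ii) For every $\alpha<1$ and all $\beta,\eta>0$, some $F\in\mathcal F_{\alpha,\beta}$ satisfies the standard LOMN condition $F(x)=\eta x(1+o(1))$. Under this law, $\sqrt n(\hat\alpha-1)\to-\infty$ in probability.*

*Proof.* For $j=1,2$, removing $(X_t)$ changes $\hat\mu_j^{1/j}$ by at most

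$$\Big(\frac1n\sum_{i=1}^n(X_{t_i^n}-X_{t_{i-1}^n})^2\Big)^{1/2}=O_{\mathbb P}(n^{-1/2}).$$

The noise differences are 1-dependent and distributed as $Z$. Hence $\hat\mu_j=\mathbb E|Z|^j+O_{\mathbb P}(n^{-1/2})$, and (i) follows from the delta method and Theorem 1.

For (ii), rescale the law of Lemma 1 with $\gamma=1$. It has $\eta=\beta f_\alpha(\ell)$, which takes every positive value as $\ell$ varies. The last claim follows from (i). ∎

A test of tail parameter one based on $\hat\alpha$ can thus reject with probability tending to one under standard LOMN, although the noise differences fit the Gamma model exactly. The non-overlapping returns $(Y_{2i}-Y_{2i-1})$ even have the same joint law under both noise distributions, for every $n$.

A shape $\alpha<1$ nevertheless says something about the efficient price. Let $H^2(s)=\int(\sqrt{dF}-\sqrt{dF(\cdot-s)})^2$ be the squared Hellinger distance, which measures how well a quote separates two prices at distance $s$. For Gamma noise with $\alpha<1$, we have $H^2(s)\le\|f_\alpha-f_\alpha(\cdot-s)\|_1\le Cs^\alpha$. Up to constants, no compatible law is less informative.

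**Proposition 1.** *For $\alpha<1$, there is $c>0$ such that $H^2(s)\ge cs^\alpha$ for all $F\in\mathcal F_{\alpha,1}$ and $0<s\le1$.*

*Proof.* Put $v(\xi)=(e^{is\xi}-1)\hat F(\xi)\mathbf 1_{[1/s,2/s]}(\xi)$ and $\psi(y)=\int\overline{v(\xi)}e^{i\xi y}d\xi$. Then

$$\mathbb E[\psi(\epsilon_1+s)-\psi(\epsilon_1)]=\|v\|_2^2\ge cs^{2\alpha-1}.$$

For every $x$, Young's inequality gives

$$\mathbb E|\psi(\epsilon_1+x)|^2\le\iint|v(\xi)v(\xi')\hat F(\xi-\xi')|\,d\xi\,d\xi'\le\|v\|_2^2\int_{-1/s}^{1/s}|\hat F|\le C\|v\|_2^2\,s^{\alpha-1}.$$

By the Cauchy–Schwarz inequality, $\|v\|_2^4\le CH^2(s)\|v\|_2^2\,s^{\alpha-1}$, and the claim follows. ∎

This information need not sit at the boundary. Under the law of Corollary 1(ii), the minimum of $m$ errors is of order $m^{-1}$, whereas the fitted Gamma model predicts $m^{-1/\alpha}$.

Either of two additions restores identification. First, suppose that $F\in\mathcal F_{\alpha,1}$ has a density $f$ that is non-increasing on $(0,\infty)$. Then

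$$2|\hat F(\pi/x)|\le\|f-f(\cdot-x)\|_1=2F(x).$$

So $F(x)\ge cx^\alpha$ for $x\le1$, and by (5) the tail parameter can only be $\alpha$.

Second, Kotlarski (1967) shows that the joint law of $(\epsilon_0-\epsilon_1,\epsilon_2-\epsilon_1)$ determines $F$ up to a shift whenever $\hat F$ has no real zeros. This holds on $\mathcal F_{\alpha,\beta}$, and (2) fixes the shift. Pairs of consecutive returns therefore contain the information needed to check the Gamma specification.

## 5. Conclusion

An exact Gamma difference law of shape $\alpha$ gives a sharp lower bound for the noise tail parameter and no upper bound. Positivity of the noise distribution forces an additional gap between $\alpha$ and $1-\alpha$. An estimate below one is thus evidence that quotes are highly informative about the price. To conclude that local minima capture this information, one needs a further restriction, such as a monotone density, or a check of the joint law of consecutive returns.

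One case remains open. For $1/4\le\alpha<1/2$, we do not know whether a law violating (M) can have a tail parameter $\gamma\in(\alpha,1-\alpha)$ with $\gamma\ge1-2\alpha$. By the proof of Theorem 1, such a law would have to violate (17) at every point.
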